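# Supports that identify the variance matrix in multivariate classical measurement error models with Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vector of covariates is observed once, with an independent additive Gaussian error whose variance matrix $\Sigma$ is unknown. This matrix is known to be identifiable when the covariates are confined to a quadrant or to a compact set. We determine, in every dimension, exactly which closed sets $S$ have the following property: whenever the covariates have support $S$, the matrix $\Sigma$ is the largest variance matrix of a Gaussian convolution factor of the observed law. The property fails if and only if, after a linear change of coordinates, $S$ is the support of a countable mixture of laws under which all positive combinations of the coordinates are Cauchy, with location and scale linear in the coefficients. An equivalent condition is given in terms of polynomial hulls.

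When the property holds, $\Sigma$ and the covariate law can be estimated consistently without knowing $S$. If all covariates but one are bounded on one side, it holds unless $S$ is a union of lines parallel to the remaining axis. In contrast, it fails for a planar set of measure zero that contains no analytic arc.

**MSC2020 subject classifications:** Primary 62G05, 60E10; secondary 62H12, 32E20.

**Keywords and phrases:** Errors-in-variables, correlated measurement errors, identifiability, Cauchy distribution, polynomial hull, Jensen measure.

## 1. Introduction

Corrections for measurement error usually require the variance matrix of the errors. Without replicates or validation data, this matrix has to be recovered from the contaminated observations alone. We consider the classical model

$$W=X+U,\qquad U\sim N_p(0,\Sigma),\tag{1.1}$$

in which $X$ and $U$ are independent. The law $P$ of $X$ is an unknown element of the set $\mathcal P_p$ of all laws on $\mathbb R^p$, and $\Sigma$ is an unknown element of the set $\Theta$ of positive semi-definite matrices.

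Several assumptions are known to separate $X$ from $U$. For $p=1$, [5] restrict the decay of the characteristic function of $X$. [17] require instead that $P$ vanish on a set of positive Lebesgue measure, and [3] build an estimator for compactly supported covariates on this result. For $p=2$, Kekeç and Van Keilegom [12] prove identifiability among laws supported in quadrants $[q_1,\infty)\times[q_2,\infty)$, by applying [17] to $X_1$, $X_2$ and $X_1+X_2$. [6] treat compact supports in any dimension. [9] allow non-Gaussian errors, provided that these split into two independent blocks. For the different problem of univariate location-scale mixtures, [14] obtain necessary and sufficient conditions on a compact parameter set.

The support conditions available for model (1.1) are all sufficient conditions, and we ask for the exact one. We call a law $P$ *confounded* if there are $\tilde P\in\mathcal P_p$ and $\Sigma,\tilde\Sigma\in\Theta$ such that

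$$P*N_p(0,\Sigma)=\tilde P*N_p(0,\tilde\Sigma)\qquad\text{and}\qquad\Sigma-\tilde\Sigma\notin\Theta.\tag{1.2}$$

If $P$ is not confounded, then $\Sigma$ is the largest variance matrix that can be removed from the law of $W$. We call a closed set $S$ *identifying* if no law with support equal to $S$ is confounded.

For $p=1$, a confounded law has a Gaussian factor, so every support other than $\mathbb R$ is identifying. This is the mechanism behind [17]. For $p\ge2$, the matrix $\Sigma-\tilde\Sigma$ can be indefinite, and then (1.2) does not exhibit a Gaussian factor of either law.

In this paper, we characterize the identifying sets in every dimension, with no assumption of smoothness, convexity or moments. Although the errors are Gaussian, the criterion involves only the Cauchy distribution: the non-identifying sets are, up to linear maps, the supports of countable mixtures of the laws defined in (2.1) below. Examples of such laws appear in [16] and [15].

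The proof passes through several complex variables. The supports of measures whose Fourier transform vanishes on a cone are studied in [13] and [2]. Here the transform is only small on a cone, and for the converse we must also make $\tilde P$ positive. For the first point we use a $\bar\partial$-correction in the manner of [11]. For the second we prove an analogue, for Jensen measures, of Stahl's theorem [18] that $s\mapsto\operatorname{tr}e^{A+sB}$ is the Laplace transform of a positive measure when $A$ and $B$ are Hermitian. Our test functions were suggested by Stahl's contour argument, as presented in [7].

Section 2 states and proves the characterization. Section 3 gives an estimator that is consistent at every law that is not confounded. Section 4 applies the criterion to two kinds of support, and Section 5 discusses its scope.

## 2. Identifiability

Let $\mathcal P_p^*$ be the set of laws that are not confounded. Model (1.1) is identifiable on $\mathcal P_p^*\times\Theta$. Indeed, if two such pairs give the same law of $W$, then $\Sigma-\tilde\Sigma$ and $\tilde\Sigma-\Sigma$ both lie in $\Theta$. Hence $\Sigma=\tilde\Sigma$, and then $P=\tilde P$.

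We write $\varphi_P$ for the characteristic function of $P$, and $\mathbb H=\{z\in\mathbb C:\operatorname{Im}z\ge0\}$. A law $\mu\in\mathcal P_p$ is called *orthant-Cauchy*, with parameter $\zeta\in\mathbb H^p\setminus\mathbb R^p$, if

$$\varphi_\mu(t)=\exp(it^\top\zeta)\qquad\text{for all }t\in[0,\infty)^p.\tag{2.1}$$

Equivalently, if $Z\sim\mu$ and $t$ has positive entries, then $t^\top Z$ is Cauchy with location $t^\top\operatorname{Re}\zeta$ and scale $t^\top\operatorname{Im}\zeta$. Vectors of independent Cauchy variables have this property, as do the Gaussian ratio vectors of [15]. So do $(C,C)$ and $(C,\tan C)$ for a Cauchy variable $C$, by Poisson's formula; see also [16].

Next, let $\kappa(z)=\big((z_j-i)/(z_j+i)\big)_{j=1}^p$. For a closed set $S\subset\mathbb R^p$, let $K$ be the closure of $\kappa(S)$, which is a compact subset of the unit torus. Its polynomial hull is

$$\hat K=\{\omega\in\mathbb C^p:|q(\omega)|\le\max\nolimits_K|q|\text{ for all polynomials }q\},$$

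and we put $H(S)=\{\zeta\in\mathbb H^p\setminus\mathbb R^p:\kappa(\zeta)\in\hat K\}$.

**Theorem 2.1.** *Let $p\ge1$ and let $S\subset\mathbb R^p$ be closed and non-empty. The following are equivalent.*

*(i) $S$ is the support of a confounded law.*

*(ii) $S$ is the support of a law $P$ such that $|\varphi_P(t)|\le e^{-c|t|^2}$ on a non-empty open cone, for some $c>0$.*

*(iii) For some invertible real matrix $M$, every point of $MS$ is a limit of points of $H(MS)$.*

*(iv) For some invertible real matrix $M$, the set $MS$ is the support of a countable mixture of orthant-Cauchy laws.*

*If these conditions hold, then for every positive definite $\Sigma$ there is a law $P$ with support $S$ that satisfies (1.2) with this $\Sigma$ and a positive definite $\tilde\Sigma$.*

In particular, all laws concentrated on a closed set $S$ belong to $\mathcal P_p^*$ if and only if no invertible linear image of $S$ carries an orthant-Cauchy law.

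We need four lemmas. We abbreviate "plurisubharmonic" to psh, and we use three classical results.

**(R1)** If $\omega\in\hat K$ and $u$ is psh on $\mathbb C^p$, then $u(\omega)\le\max_Ku$ ([10], Theorem 4.3.4).

**(R2)** Let $\Omega$ be a bounded polydisc, $\psi$ a psh function on $\Omega$, and $f$ a $\bar\partial$-closed $(0,1)$-form with $\int_\Omega|f|^2e^{-\psi}<\infty$. Then $\bar\partial v=f$ has a solution with $\int_\Omega|v|^2e^{-\psi}\le C_\Omega\int_\Omega|f|^2e^{-\psi}$, where $C_\Omega$ depends only on $\Omega$ ([10], Theorem 4.4.2).

**(R3)** Let $\mathcal L$ be the class of finite functions on $\mathbb R$ of the form $s\mapsto\int e^{sv}\nu(dv)$ with $\nu\ge0$. It is closed under sums and products. A continuous function $\Phi$ belongs to $\mathcal L$ if $\sum_{j,k}c_jc_k\Phi(s_j+s_k)\ge0$ for all finite families of reals $c_j,s_j$ (the Bernstein–Widder theorem; [1], Theorem 5.5.4).

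**Lemma 2.1.** *Suppose that $P$ has support $S$ and that $|\varphi_P(t)|\le e^{-c|t|^2}$ on $[0,\infty)^p$, with $c>0$. Then every $x_0\in S$ is a limit of points of $H(S)$.*

*Proof.* Suppose not, and put $\omega_0=\kappa(x_0)$. The set $\hat K$ lies in the closed unit polydisc. Hence there is $\rho\in(0,1)$ such that $\kappa^{-1}$ is holomorphic on the ball $B(\omega_0,4\rho)$ and maps $\hat K\cap B(\omega_0,4\rho)$ into $\mathbb R^p$. On this ball define

$$g(\omega)=\sum_{j=1}^p\big\{(z_j-x_{0j})^2+i(z_j-x_{0j})\big\},\qquad z=\kappa^{-1}(\omega).$$

Let $R=\{\rho\le|\omega-\omega_0|\le3\rho\}$. On the compact set $R\cap\hat K$ we have $\operatorname{Re}g=|z-x_0|^2>3\delta$ for some $\delta>0$. So the compact set $R'=R\cap\{\operatorname{Re}g\le3\delta\}$ is disjoint from $\hat K$, and there are polynomials $q_1,\dots,q_m$, bounded by one on $K$, with $\max_l|q_l|>1$ on $R'$. For large $N$, the continuous psh function $u=N\log\max(1,|q_1|,\dots,|q_m|)$ satisfies

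$$u=0\ \text{ on }K,\qquad u+\operatorname{Re}g\ge3\delta\ \text{ on }R.\tag{2.2}$$

Take a smooth function $\chi$ with values in $[0,1]$, equal to one on $B(\omega_0,2\rho)$ and supported in $B(\omega_0,3\rho)$. Let $\Omega=\{\max_j|\omega_j|<5\}$ and $\lambda>0$. Below, $C$ denotes constants that do not depend on $\lambda$. By (R2) and (2.2), there is $v$ such that

$$\bar\partial v=e^{-\lambda g}\,\bar\partial\chi,\qquad\int_\Omega|v|^2e^{-2\lambda u}\le Ce^{-6\delta\lambda}.$$

Thus $F=\chi e^{-\lambda g}-v$ is holomorphic on $\Omega$. We claim that

$$|v|\le Ce^{-2\delta\lambda}\quad\text{on }K.\tag{2.3}$$

Choose $r\in(0,\rho/2)$ such that $u\le\delta$ within distance $r$ of $K$, and let $\omega\in K$. The $L^2$ norm of $v$ on $B(\omega,r)$ is at most $Ce^{-2\delta\lambda}$. If $|\omega-\omega_0|\le3\rho/2$, then $v$ is holomorphic on $B(\omega,r)$, and the mean value property gives (2.3). Otherwise $B(\omega,r)\cap\operatorname{supp}\chi\subset R$, so that $|\chi e^{-\lambda g}|\le e^{-2\delta\lambda}$ on $B(\omega,r)$ by (2.2). The mean value property of $F$ then gives (2.3).

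Since $u$ is bounded on $\Omega$ and $g$ is bounded on $\operatorname{supp}\chi$, the $L^2(\Omega)$ norm of $F$ is at most $Ce^{C\lambda}$. By Cauchy's estimates, the coefficient of $\omega^k$ in its Taylor series has modulus at most $Ce^{C\lambda}4^{-(k_1+\dots+k_p)}$. Also, for real $x$,

$$\frac{x-i}{x+i}=1-2\int_0^\infty e^{isx}e^{-s}\,ds,$$

which is the Fourier transform of a measure on $[0,\infty)$ with total variation 3. Summing the Taylor series, we obtain $F(\kappa(x))=\int e^{it^\top x}m_\lambda(dt)$ on $\mathbb R^p$, where $m_\lambda$ is a complex measure on $[0,\infty)^p$ with total variation at most $Ce^{C\lambda}$.

Now evaluate $\chi e^{-\lambda g}=F+v$ at $\kappa(x)$, multiply by $\exp\{i\lambda\mathbf 1^\top(x-x_0)\}$ with $\mathbf 1=(1,\dots,1)^\top$, and integrate against $P$. This gives

$$\int\chi(\kappa(x))e^{-\lambda|x-x_0|^2}P(dx)\le\int|\varphi_P(t+\lambda\mathbf 1)|\,|m_\lambda|(dt)+Ce^{-2\delta\lambda}\le Ce^{C\lambda-c\lambda^2}+Ce^{-2\delta\lambda}.$$

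Since $x_0$ is in the support of $P$, the left side is at least a positive constant times $e^{-\delta\lambda}$. Letting $\lambda\to\infty$ gives a contradiction. □

The second lemma is the standard construction of a Jensen measure (see [8]), transferred to $\mathbb H^p$.

**Lemma 2.2.** *For every $\zeta\in H(S)$ there is a law $\mu$ concentrated on $S$ such that*

$$u(\zeta)\le\int u\,d\mu\tag{2.4}$$

*for all $u$ that are bounded and continuous on $\mathbb H^p$ and psh in its interior. This law is orthant-Cauchy with parameter $\zeta$.*

*Proof.* Put $\omega_0=\kappa(\zeta)$. Consider the real continuous functions on $K$ that strictly exceed, on $K$, some continuous psh function $v$ on $\mathbb C^p$ with $v(\omega_0)=0$. They form an open convex cone containing the positive functions. By (R1), this cone does not contain zero. The Hahn–Banach theorem therefore gives a probability measure $\nu$ on $K$ such that $v(\omega_0)\le\int v\,d\nu$ for all continuous psh $v$ on $\mathbb C^p$.

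The inequality also holds when $v$ is only defined near the closed unit polydisc. To see this, let $m$ be the minimum of $v$ on that polydisc, and let $N$ be large. Then $\max\{v,\,m+N(\max_j|\omega_j|-1)\}$, continued by its second entry outside a slightly larger polydisc, is psh on $\mathbb C^p$ and equals $v$ on the unit polydisc.

For polynomials we obtain equality. Applying it to $\{(1+\omega_j)/2\}^n$ and letting $n\to\infty$ shows that $\nu\{\omega_j=1\}=0$ for each $j$. Since $S$ is closed, $\nu$ is thus the image under $\kappa$ of a law $\mu$ on $S$.

Take $v(\omega)=u(\kappa^{-1}(r\omega))$ and let $r\uparrow1$. Dominated convergence gives (2.4). Finally, (2.1) follows from the choices $u=\pm\operatorname{Re}e^{it^\top z}$ and $u=\pm\operatorname{Im}e^{it^\top z}$. □

In the next two lemmas we write real points as $(y,x)\in\mathbb R^{p-1}\times\mathbb R$ and complex points as $(w,z)$. The variables $y$ and $w$ are absent when $p=1$. Let

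$$T=\{(w,z):|\operatorname{Im}w|\le\operatorname{Im}z\},\qquad D_1=\operatorname{diag}(1,\dots,1,0),\qquad D_2=\operatorname{diag}(0,\dots,0,\tfrac12).$$

The following lemma is the main step. It reweights a Jensen measure into a confounded law.

**Lemma 2.3.** *Let $(w_0,z_0)\in T$, with $z_0=\xi+i\eta$ and $\eta>0$. Let $\mu\in\mathcal P_p$ satisfy $u(w_0,z_0)\le\int u\,d\mu$ for all $u$ that are bounded and continuous on $T$ and psh in its interior. For $\sigma>0$, define a law $P$ by*

$$P(dy,dx)\propto\cosh\Big\{\frac{\pi(x-\xi)}{2\eta}\Big\}\exp\Big(-\frac{x^2}{2\sigma^2}\Big)\,\mu(dy,dx).$$

*Then $P*N_p(0,\sigma^2D_1)=\tilde P*N_p(0,\sigma^2D_2)$ for some $\tilde P\in\mathcal P_p$.*

*Proof.* After a dilation we may take $\sigma=1$. Denote the hyperbolic cosine factor by $k(x)$. Testing with the real and imaginary parts of $\pm e^{i\tau z}$, $\tau\ge0$, shows that the last marginal of $\mu$ is Cauchy with location $\xi$ and scale $\eta$. Let $\mu_x$ be the conditional law of $y$ given $x$, and for $b\in\mathbb R^{p-1}$ put

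$$f_b(x)=\frac{\eta}{\pi|x-z_0|^2}\int e^{-|y-b|^2/2}\mu_x(dy)\le\frac1{\pi\eta}.$$

The density of $P*N_p(0,D_1)$ at $(b,x)$ is a constant multiple of $k(x)e^{-x^2/2}f_b(x)$. We fix $b$ and show that $k(x)e^{x^2/2}f_b(x)$ agrees almost everywhere with a function in $\mathcal L$.

*Step 1: test functions.* Let $h(w,z)=\frac12z^2-\frac12\sum_j(w_j-b_j)^2$. On $\{\operatorname{Im}z>0\}$ there are unique real-valued functions $\alpha,\beta$ of $(w,z)$ such that $h=\alpha+\beta z$. For $s\in\mathbb R$ define

$$V_s(w,z)=\frac{\operatorname{Im}z}{|z-s|^2}\,e^{\alpha+\beta s}.$$

To compute the Levi form (the complex Hessian) of $V_s$, put $F_1=-1/(z-s)$, $F_2=hF_1$ and $r=\alpha+\beta s$. Since $h-r=\beta(z-s)$, we have $F_2=rF_1-\beta$, and so $\operatorname{Im}F_2=r\operatorname{Im}F_1$. Therefore

$$V_s=\Psi(\operatorname{Im}F_1,\operatorname{Im}F_2),\qquad\Psi(a_1,a_2)=a_1e^{a_2/a_1}.$$

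At a point where $a_2/a_1=r$, the Hessian of $\Psi$ is $a_1^{-1}e^r(da_2-r\,da_1)^2$. The functions $F_1,F_2$ are holomorphic, and

$$dF_2-r\,dF_1=F_1\,dh+(h-r)\,dF_1=-\frac{dh-\beta\,dz}{z-s}.$$

Hence the Levi form of $V_s$ equals

$$e^{\beta s}\cdot\frac{e^{\alpha}}{4\operatorname{Im}z}\,|dh-\beta\,dz|^2.$$

It depends on $s$ only through $e^{\beta s}$. Since $\sum_{j,l}c_jc_le^{\beta(s_j+s_l)}$ is a square, it follows that

$$\sum_{j,l}c_jc_lV_{s_j+s_l}\ \text{ is psh on }\{\operatorname{Im}z>0\}\text{ for all reals }c_j,s_j.\tag{2.5}$$

*Step 2: a bound.* At a point of $T$ with $\operatorname{Im}z>0$, write $w-b=a+\theta z$ with $a,\theta\in\mathbb R^{p-1}$. Then $|\theta|\le1$, and $h=Q(z)$ for the real polynomial $Q(s)=\frac12s^2-\frac12\sum_j(a_j+\theta_js)^2$. So $\alpha+\beta s$ is the remainder of $Q(s)$ on division by $(s-z)(s-\bar z)$, that is,

$$\alpha+\beta s=\tfrac12s^2-\tfrac12|a+\theta s|^2-\tfrac12(1-|\theta|^2)|z-s|^2.\tag{2.6}$$

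In particular, $0\le V_s\le e^{s^2/2}/\operatorname{Im}z$ at such points.

*Step 3: the Jensen inequality.* Let $\varepsilon>0$. By Step 2, the functions in (2.5), evaluated at $(w,z+i\varepsilon)$, are bounded and continuous on $T$. The hypothesis on $\mu$ and (R3) show that the continuous function

$$\Phi_\varepsilon(s)=\int V_s(y,x+i\varepsilon)\,\mu(dy,dx)-V_s(w_0,z_0+i\varepsilon)$$

belongs to $\mathcal L$. By (2.6) with $\theta=0$, the integral equals

$$e^{s^2/2}\int\frac{\varepsilon}{(x-s)^2+\varepsilon^2}\,e^{-\{(x-s)^2+\varepsilon^2\}/2}f_b(x)\,dx.$$

This is at most $e^{s^2/2}/\eta$. For fixed $s$, removing the exponential under the integral sign changes it by $O(\varepsilon)$. By Fatou's theorem on Poisson integrals, it thus tends to $\pi e^{s^2/2}f_b(s)$ for almost every $s$ as $\varepsilon\to0$.

Since $\Phi_\varepsilon(s)\le e^{s^2/2}/\eta$ for all $s$, the measures representing the $\Phi_\varepsilon$ are bounded and tight, and every exponential is uniformly integrable. Along a sequence $\varepsilon\to0$, the functions $\Phi_\varepsilon$ therefore converge pointwise to some $\Phi\in\mathcal L$. Writing $\alpha_0,\beta_0$ for the values of $\alpha,\beta$ at $(w_0,z_0)$, we obtain

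$$\pi e^{s^2/2}f_b(s)=\Phi(s)+\frac{\eta\,e^{\alpha_0+\beta_0s}}{(s-\xi)^2+\eta^2}\quad\text{for almost every }s.\tag{2.7}$$

*Step 4: removing the poles.* The function $k$ belongs to $\mathcal L$, and so does

$$\frac{2\eta\,k(s)}{(s-\xi)^2+\eta^2}=\int_{-\pi/(2\eta)}^{\pi/(2\eta)}e^{(s-\xi)v}\cos(\eta v)\,dv.$$

Multiplying (2.7) by $k$, we find a measure $\nu_b\ge0$ with $k(x)e^{x^2/2}f_b(x)=\int e^{xv}\nu_b(dv)$ almost everywhere. Equivalently,

$$k(x)e^{-x^2/2}f_b(x)=\int e^{-(x-v/2)^2}e^{v^2/4}\,\nu_b(dv).$$

The left side is integrable. It is therefore the convolution of $N_1(0,\frac12)$ with a finite positive measure. If $m_b(\tau)$ denotes its Fourier transform, then $e^{\tau^2/4}m_b(\tau)$ is positive definite. Consequently

$$e^{\tau^2/4}\varphi_{P*N_p(0,D_1)}(t,\tau)=\text{const}\cdot\int e^{it^\top b}\,e^{\tau^2/4}m_b(\tau)\,db$$

is positive definite in $(t,\tau)$. It is also continuous and equals one at the origin. By Bochner's theorem, it is the characteristic function of a law $\tilde P$. □

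**Lemma 2.4.** *Let $P(dy,dx)=\mu_x(dy)\phi(x)\,dx$, where $\phi$ is the standard normal density and the $\mu_x$ are laws. Suppose that, for every $t$, the function $x\mapsto\varphi_{\mu_x}(t)$ agrees almost everywhere with an entire function $G_t$ satisfying $|G_t(z)|\le e^{|t||\operatorname{Im}z|}$. Then*

$$|\varphi_P(t,\tau)|\le e^{-(\tau-|t|)^2/2}\qquad\text{for }\tau\ge|t|.\tag{2.8}$$

*In particular, the bound in Theorem 2.1(ii) holds on the cone $\{\tau>2|t|\}$.*

*Proof.* In $\varphi_P(t,\tau)=\int G_t(x)e^{i\tau x}\phi(x)\,dx$, move the contour to height $d=\tau-|t|$. The modulus of the integral is then at most $\exp(|t|d-\tau d+d^2/2)=e^{-d^2/2}$. □

*Proof of Theorem 2.1.* All four conditions are unchanged when an invertible linear map is applied to $S$. We use the map $Lz=(z_1,\dots,z_{p-1},z_1+\dots+z_p)$. It sends $\mathbb H^p$ into $T$, and it sends non-real points of $\mathbb H^p$ to points whose last coordinate has positive imaginary part.

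(i)⇒(ii). By (1.2), $|\varphi_P(t)|\le\exp\{t^\top(\Sigma-\tilde\Sigma)t/2\}$. The exponent is negative at some point, and hence is at most $-c|t|^2$ on an open cone.

(ii)⇒(iii). Take as rows of $M$ a basis contained in a convex open subcone. Then $M^\top t$ lies in the cone for every non-zero $t\in[0,\infty)^p$. So Lemma 2.1 applies to the image of $P$ under $M$.

(iii)⇒(iv). We may take $M=I$. Let $(\zeta_n)_{n\ge1}$ be dense in $H(S)$, and let $\mu_n$ be the corresponding laws from Lemma 2.2. Every $x_0\in S$ is the limit of a subsequence of $(\zeta_n)$. Applying (2.1) to the marginals shows that $\mu_n$ converges weakly to the point mass at $x_0$ along that subsequence. Hence $\sum_n2^{-n}\mu_n$ has support $S$.

(iii)⇒(i). Keep the same laws $\mu_n$. Their images under $L$ satisfy the hypothesis of Lemma 2.3, with $(w_0,z_0)=L\zeta_n$. Fix $\sigma>0$, and let $P_n,\tilde P_n$ be the resulting laws. The matrices in Lemma 2.3 do not depend on $n$, so its identity also holds for $\sum_n2^{-n}P_n$ and $\sum_n2^{-n}\tilde P_n$. The weights in that lemma are strictly positive, so the first mixture has support $LS$.

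Transforming back, we obtain a law $P$ with support $S$ such that

$$P*N_p(0,\sigma^2A)=\tilde P*N_p(0,\sigma^2B),$$

where $A,B\in\Theta$ do not depend on $\sigma$ and $A-B\notin\Theta$. This proves (i). Given a positive definite $\Sigma$, choose $\sigma$ so that $\Sigma-\sigma^2A$ is positive definite. Convolving both sides with $N_p(0,\Sigma-\sigma^2A)$ gives the last assertion of the theorem.

(iv)⇒(ii). Again take $M=I$. Let $\mu$ be the image under $L$ of a component of the mixture, with parameter $\zeta$, and put $(w_0,z_0)=L\zeta$. By (2.1) and complex conjugation,

$$\varphi_\mu(t,\tau)=\begin{cases}\exp(it^\top w_0+i\tau z_0),&\tau\ge|t|,\\ \exp(it^\top\bar w_0+i\tau\bar z_0),&\tau\le-|t|.\end{cases}$$

So the last marginal of $\mu$ is Cauchy. Let $\mu_x$ be the conditional laws, and put $G_t(x)=\varphi_{\mu_x}(t)$. Up to a constant factor, $\varphi_\mu(t,\cdot)$ is the Fourier transform of $G_t(x)/|x-z_0|^2$. Applying the operator $(-i\partial_\tau-z_0)(-i\partial_\tau-\bar z_0)$ shows that the distributional Fourier transform of $G_t$ is supported in $[-|t|,|t|]$.

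By the Paley–Wiener–Schwartz theorem, $G_t$ agrees almost everywhere with an entire function of exponential type at most $|t|$. Being bounded by one on $\mathbb R$, this function is bounded by $e^{|t||\operatorname{Im}z|}$ on $\mathbb C$ ([4], Theorem 6.2.4). Thus the law $\mu_x(dy)\phi(x)\,dx$ satisfies (2.8), and it has the same support as $\mu$. Mixing these laws over the components gives a law with support $LS$ that still satisfies (2.8). □

## 3. Estimation

On $\mathcal P_p^*$ the true matrix is the largest one compatible with the data, so it can be estimated without specifying the support. We adapt the minimum distance idea of [17]. Let $\hat\varphi_n$ be the empirical characteristic function of $n$ i.i.d. copies of $W$, and let $\|\cdot\|$ be the $L^1$ norm with respect to $N_p(0,I)$. Call a pair $(Q,\Gamma)\in\mathcal P_p\times\Theta$ *feasible* if

$$\|\hat\varphi_n-\varphi_{Q*N_p(0,\Gamma)}\|\le\delta_n.$$

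The empirical law, paired with $\Gamma=0$, is always feasible. Let $(\hat P,\hat\Sigma)$ be a feasible pair whose trace is within $1/n$ of the supremum of $\operatorname{tr}\Gamma$ over feasible pairs. If this supremum is infinite, take any feasible pair. If the choice is not measurable, probability below means outer probability.

**Theorem 3.1.** *Suppose that (1.1) holds with $P\in\mathcal P_p^*$, as is the case when the support of $P$ fails the conditions of Theorem 2.1. If $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$, then $\hat\Sigma\to\Sigma$ and $\hat P\to P$ weakly, both in probability.*

*Proof.* Since $E\|\hat\varphi_n-\varphi_W\|\le n^{-1/2}$, the pair $(P,\Sigma)$ is feasible with probability tending to one. On this event, every feasible pair satisfies $\|\varphi_W-\varphi_{Q*N_p(0,\Gamma)}\|\le2\delta_n$. It thus suffices to show that every deterministic sequence with

$$\|\varphi_W-\varphi_{Q_n*N_p(0,\Gamma_n)}\|\to0,\qquad\liminf_n\operatorname{tr}\Gamma_n\ge\operatorname{tr}\Sigma,$$

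has a subsequence converging to $(P,\Sigma)$. This also shows that, for large $n$, the supremum is finite on the event in question.

Pass to a subsequence along which the characteristic functions converge almost everywhere. Since $\varphi_W\ne0$ near the origin, $t^\top\Gamma_nt$ is bounded for every $t$ in some basis. Hence we may assume that $\Gamma_n\to\tilde\Sigma\in\Theta$. Then $\varphi_{Q_n}(t)\to\varphi_W(t)e^{t^\top\tilde\Sigma t/2}$ almost everywhere. The limit is continuous and equals one at the origin. By Lévy's continuity theorem, for which almost everywhere convergence suffices, $Q_n$ converges weakly to a law $\tilde P$ with

$$\tilde P*N_p(0,\tilde\Sigma)=P*N_p(0,\Sigma).$$

As $P$ is not confounded, $\Sigma-\tilde\Sigma\in\Theta$. Since $\operatorname{tr}\tilde\Sigma\ge\operatorname{tr}\Sigma$, we conclude that $\tilde\Sigma=\Sigma$, and then $\tilde P=P$. □

Excluding Gaussian factors from the covariate law does not remove confounding. Suppose that $P$ has no non-trivial Gaussian factor and satisfies (1.2). By the compactness argument just used, $\tilde P$ has a Gaussian factor $N_p(0,\Gamma)$ of maximal trace. The cofactor $Q$ then has no non-trivial Gaussian factor. The pairs $(P,\Sigma)$ and $(Q,\tilde\Sigma+\Gamma)$ give the same law of $W$, and $\tilde\Sigma+\Gamma\ne\Sigma$. No estimator is consistent at both.

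## 4. Applications

We first return to the one-sided bounds used in [12].

**Theorem 4.1.** *Let $S\subset\mathbb R^p$ be closed and non-empty. Suppose that each of the first $p-1$ coordinates is bounded below or above on $S$. Then $S$ is identifying if and only if it is not of the form $A\times\mathbb R$ with $A\subset\mathbb R^{p-1}$.*

*Proof.* If $S=A\times\mathbb R$, the product of a law with support $A$ and $N_1(0,1)$ has a Gaussian factor, and so is confounded.

Conversely, assume condition (iv) of Theorem 2.1, and let $Z$ be such that the law of $MZ$ is a component of the mixture. Then $Z\in S$ almost surely, and $\varphi_Z(t)=e^{it^\top\zeta}$ on the open cone $\mathcal C=M^\top(0,\infty)^p$, for some $\zeta\in\mathbb C^p$.

Fix $j<p$ and $t\in\mathcal C$, and let $e_j$ be the $j$-th unit vector. Since $Z_j$ is bounded on one side, $s\mapsto\varphi_Z(t+se_j)$ extends continuously to a closed half-plane and is holomorphic in its interior. It equals $\exp(it^\top\zeta+is\zeta_j)$ for small real $s$. By the reflection principle, it does so for all real $s$. Letting $t\to0$ in $\mathcal C$ gives $Ee^{isZ_j}=e^{is\zeta_j}$ on $\mathbb R$. Hence $\zeta_j$ is real and $Z_j=\zeta_j$ almost surely.

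Thus $Z$ lies on a line parallel to the last axis. Its support is the whole line, because $t^\top Z$ is a non-degenerate Cauchy variable for $t\in\mathcal C$. So $S$ is the closure of a union of such lines. □

Theorem 4.1 contains the identifiability theorem of [12]. It shows that one of the two lower bounds there can be dropped unless the support is a product $A\times\mathbb R$. For example, $\{x_1\ge\sin x_2\}$ is identifying, although it contains a half-plane.

The half-plane $\{x_1\ge-2\}$ with the square $(-1,1)^2$ removed is also identifying. The whole plane with the same square removed is not, since it is a union of horizontal and vertical lines and so satisfies (iv).

One might hope to replace condition (iv) by a list of exceptional analytic curves. The next result rules this out. The construction is a real version of Wermer's hull without analytic structure [19]. By an analytic arc we mean the image of a non-constant real-analytic map on an open interval.

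**Theorem 4.2.** *There is a confounded law on $\mathbb R^2$ whose support has Lebesgue measure zero and contains no analytic arc.*

*Proof.* Let $(a_k)_{k\ge1}$ be dense in $\mathbb R$, and put $r_k(x)=\{(x-a_k)^2+k^{-2}\}^{1/2}$. Recursively, choose $c_k\in(0,2^{-k}]$ and then an integer $n_k\ge k$ such that:

(a) $c_kr_k\le\frac13c_{k-1}r_{k-1}$ on $\mathbb R$, if $k\ge2$;

(b) $c_k\sup|r_k^{(n)}|\le2^{-k}$ for $1\le n\le\max(k,n_1,\dots,n_{k-1})$;

(c) $c_k|r_k^{(n_k)}(a_k)|\ge n_k!\,(k/2)^{n_k}+1+\sum_{j<k}c_j|r_j^{(n_k)}(a_k)|$.

Conditions (a) and (b) hold for small $c_k$. Condition (c) can then be met, because the Taylor series of $r_k$ at $a_k$ has radius exactly $1/k$, while those of $r_1,\dots,r_{k-1}$ have larger radii.

For $e\in\{-1,1\}^{\mathbb N}$, put $g_e=\sum_ke_kc_kr_k$. By (a) and (b), $g_e$ is smooth. By (b) and (c), $|g_e^{(n_k)}(a_k)|\ge n_k!\,(k/2)^{n_k}$. Every open interval contains $a_k$ for infinitely many $k$, so $g_e$ is nowhere analytic.

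If $e$ and $e'$ first differ at index $k$, then (a) gives $|g_e-g_{e'}|\ge c_kr_k>0$. Hence $(e,x)\mapsto(g_e(x),x)$ is continuous, injective and proper. It is therefore a homeomorphism from $\{-1,1\}^{\mathbb N}\times\mathbb R$ onto a closed set $S$.

An analytic arc in $S$ would be connected, so it would lie in the graph of a single $g_e$. Its second coordinate would be non-constant, and inverting that coordinate locally would make $g_e$ analytic somewhere. Thus $S$ contains no analytic arc. The section of $S$ at $x$ is covered by $2^k$ intervals of length $3^{1-k}c_1r_1(x)$, so $S$ has measure zero.

Finally, let the $e_k$ be independent fair signs, and let $x$ be an independent standard normal variable. The law of $(g_e(x),x)$ has support $S$. If the series is truncated after $m$ terms, the conditional characteristic function given $x$ is $\prod_{k\le m}\cos\{tc_kr_k(x)\}$. This is entire in $x$, since the cosine is even. For either branch of the square root,

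$$2\{\operatorname{Im}r_k(z)\}^2=|r_k(z)^2|-\operatorname{Re}\{r_k(z)^2\}\le2(\operatorname{Im}z)^2.$$

As $\sum_kc_k\le1$, the product is bounded by $e^{|t||\operatorname{Im}z|}$. Lemma 2.4 gives (2.8) for every $m$, and hence in the limit. So $S$ satisfies condition (ii) of Theorem 2.1, and therefore condition (i). □

Since its support contains no line, the law in Theorem 4.2 has no non-trivial Gaussian factor. The observation at the end of Section 3 therefore applies to it.

## 5. Discussion and future research

Theorem 2.1 settles when the support of the covariates, by itself, makes $\Sigma$ the largest variance matrix compatible with the observed law. Two features of this formulation should be kept in mind.

First, the criterion concerns closed supports. An individual law on a non-identifying support may still belong to $\mathcal P_p^*$, as does a univariate Laplace law. The condition of [17] involves Borel null sets and also covers some laws with full support. We do not know whether every confounded law dominates a linear image of an orthant-Cauchy law, which would be its multivariate counterpart.

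Second, the competing law $\tilde P$ in (1.2) is unrestricted. If both laws are required to have prescribed supports, further models can become identifiable. Characterizing the pairs of supports that can occur in (1.2) remains open.

Theorem 3.1 gives pointwise consistency only. Rates of convergence would require a quantitative version of Lemma 2.1, and we have not studied the numerical performance of the estimator.
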